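\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mF}{\mathbf{F}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mO}{\mathbf{O}}
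\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mT}{\mathbf{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\intK}{\mathrm{int}(\mathcal{K})}

\title{A Short Proof of the Iteration Complexity of an Infeasible Interior Point Method for Second-order Cone Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Chen, Yang, Wang, Gan and Chen on second-order cone programming (SOCP) with $k$ cones. Their infeasible interior point method (IPM), with any directions from the Monteiro-Zhang family, needs $O\left(k^{1/2}\log\left(\epsilon^{-1}\right)\right)$ iterations to shrink the residuals and the complementarity gap to a fraction $\epsilon$ of their initial values. The algorithm, the neighborhood, the admissible parameters and the rate are unchanged. The proof rests on one elementary inequality for a scaled Jordan product. At the current iterate the inequality bounds the step, and at the next iterate it bounds the distance to the central path.
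\end{abstract}

\section{Introduction}

An infeasible IPM may start from a point that violates the equality constraints, which makes it a natural choice for warmstarting \citep{Skajaa2013}. With this motivation, \citet{Chen2022} study a short-step method for the homogeneous and self-dual (HSD) model of SOCP. Their main result (Proposition 5 of their paper) is an $O\left(k^{1/2}\log\left(\epsilon^{-1}\right)\right)$ iteration bound for the whole Monteiro-Zhang (MZ) family of search directions. The present paper gives a simpler proof of that result.

In linear programming, the analysis of short steps \citep{Kojima1989, MonteiroAdler1989} is brief, because the complementarity error after a full Newton step is exactly the product of the two increments. For SOCP, \citet{Nesterov1998} and \citet{Tsuchiya1999} obtain the same complexity for particular directions, whose scalings make the primal and dual variables commute. A general MZ direction lacks this property. \citet{Monteiro1998} overcomes the difficulty for semidefinite programming, and \citet{Monteiro2000} for SOCP. \citet{Schmieta2001} give another route, which transfers the semidefinite analysis to SOCP through Clifford algebras. More recent works on inexact steps also build on the framework of Monteiro and Tsuchiya \citep{Kerenidis2021, Augustino2026}.

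The proof of \citet{Chen2022} adapts that of \citet{Monteiro2000}, and these two are the closest earlier works. Their argument needs: (1) an explicit formula for $\mathbf{R}_{xs}=\mT_x\mathbf{X}^{-1}\mathbf{S}\mT_x$, where $\mathbf{X},\mathbf{S}$ are arrow head matrices and $\mT_x$ is recalled in Section 2, and a comparison of $\mathbf{R}_{xs}$ with a third arrow head matrix; (2) an expansion and estimate of a surrogate for the central path distance along the step; (3) Tsuchiya's lemma that the true distance is the minimum of such surrogates over all scalings; (4) a continuity argument to keep the iterates inside the cone.

In this paper, we replace these four ingredients by Lemma 2, whose proof is one identity followed by the Cauchy-Schwarz inequality. The lemma is a bilinear version of the estimate of Monteiro and Tsuchiya for $\mathbf{R}_{xs}-\mu\mI$, and we bound the step with it much as they do. Two points are new. Firstly, the lemma is derived directly for an arbitrary scaling matrix, so all MZ directions are treated together and no arrow head matrix is inverted. Secondly, the lemma is used again \emph{at the new iterate}. There it turns the exact error identity of linear programming into a bound on the true distance. The standard facts that we need are proved in the text, so the argument depends on no cited result.

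Section 2 states the problem and the method. Section 3 proves the complexity bound, which is Proposition 1. The warmstarting conditions that \citet{Chen2022} derive from the bound are not revisited.

\subsection{Notation and terminology}

We write $\cR^n$ for the Euclidean space, $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\mI$ for an identity matrix. Column vectors are stacked as $(\vf,\vg)$, and $\mathrm{blkdiag}$ forms a block diagonal matrix. A vector belonging to a single cone block is split as $\vf=(f_1,\tilde{\vf})$ into its first entry and its tail. In dimension one the tail is empty.

\section{The SOCP problem and the infeasible IPM}

This section recalls the setting of \citet{Chen2022}.

\subsection{The SOCP problem}

Let $\cK=\cK^1\times\cdots\times\cK^k\subset\cR^n$, where $\cK^i=\{\vf\in\cR^{n_i}: f_1\ge\|\tilde{\vf}\|\}$. Blocks with $n_i=1$ represent the linear cones. The primal and dual problems are
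\begin{equation}
\min\left\{\vc^T\vx: \mA\vx=\vb,\ \vx\in\cK\right\},\qquad
\max\left\{\vb^T\vy: \mA^T\vy+\vs=\vc,\ \vs\in\cK\right\},
\end{equation}
where $\mA\in\cR^{p\times n}$ has rank $p$. Neither problem is assumed to be feasible.

\subsection{Important concepts about SOCP}

Firstly, on one block, the Jordan product, its unit $\ve$, and the reflection $\mQ$ are
\begin{equation}
\vf\circ\vg=\left(\vf^T\vg,\ f_1\tilde{\vg}+g_1\tilde{\vf}\right),\qquad
\ve=(1,\mathbf{0}),\qquad \mQ=2\ve\ve^T-\mI.
\end{equation}
Thus $\mQ\vf=(f_1,-\tilde{\vf})$. On $\cR^n$ these objects are defined block by block. In particular, $\ve^T(\vf\circ\vg)=\vf^T\vg$, and $\ve^T\ve$ is the number of cones.

Secondly, the set $\cG$ of scaling matrices consists of the block diagonal matrices in which each block $\mG$ satisfies, for some $\theta>0$ depending on the block,
\begin{equation}
\mG^T\mQ\mG=\theta^2\mQ,\qquad\text{or equivalently}\qquad \mG^{-T}=\theta^{-2}\mQ\mG\mQ.
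\label{GROUP}
\end{equation}
Hence $\cG$ is closed under products, inverses and transposes. For $\vx\in\intK$, the block diagonal matrix $\mT_x$ of \citet{Tsuchiya1999} is given on each block by
\begin{equation}
\mT_x=\begin{pmatrix} x_1 & \tilde{\vx}^T\\ \tilde{\vx} & \beta\mI+\tilde{\vx}\tilde{\vx}^T/(\beta+x_1)\end{pmatrix},\qquad
\beta=\sqrt{x_1^2-\|\tilde{\vx}\|^2}.
\label{DEF_T}
\end{equation}
The next lemma collects standard properties of this matrix (cf. \citealp{Tsuchiya1999}).

\medskip\noindent\textbf{Lemma 1}. Let $\vx\in\intK$.

a) $\mT_x=\mT_x^T\in\cG$ and $\mT_x\ve=\vx$. Both $\mT_x$ and $\mT_x^{-1}$ map $\intK$ into itself.

b) If $\sqrt2\|\vu\|\le\eta<1$, then $\ve+\vu\in\intK$, and the eigenvalues of $\mT_{e+u}$ lie in $[1-\eta,1+\eta]$.

c) If $\mF\in\cG$ and $\mF\ve=\vx$, then $\|\mF^T\vs-\lambda\ve\|=\|\mT_x\vs-\lambda\ve\|$ for all $\vs\in\cR^n$ and $\lambda\in\cR$.

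\smallskip\noindent\textit{Proof}. It suffices to treat one block, and dimension one is trivial. After an orthogonal change of the tail coordinates, $\tilde{\vx}=(\rho,0,\ldots,0)$ with $\rho=\|\tilde{\vx}\|$. Since $\rho^2/(\beta+x_1)=x_1-\beta$,
\begin{equation}
\mT_x=\mathrm{blkdiag}\left(\begin{pmatrix}x_1&\rho\\ \rho&x_1\end{pmatrix},\ \beta\mI\right),
\qquad\text{so}\qquad \mT_x\mQ\mT_x=\beta^2\mQ.
\label{T_DIAG}
\end{equation}

a) Only the last claim remains. A vector $\vf$ is interior exactly when $\vf^T\mQ\vf>0$ and $f_1>0$. Then $\mT_x\vf$ is interior, by Eq. (\ref{T_DIAG}) and $(\mT_x\vf)_1=\vx^T\vf>0$. So is $\mT_x^{-1}\vf=\beta^{-2}\mQ\mT_x\mQ\vf$, as $\mQ$ preserves the interior.

b) Because $|u_1|+\|\tilde{\vu}\|\le\sqrt2\|\vu\|$, the numbers $1+u_1\pm\|\tilde{\vu}\|$ lie in $[1-\eta,1+\eta]$, and $\ve+\vu$ is interior. By Eq. (\ref{T_DIAG}), each eigenvalue of $\mT_{e+u}$ is one of these numbers or their geometric mean.

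c) The matrix $\mO=\mT_x^{-1}\mF$ satisfies $\mO\ve=\ve$ and $\mO^T\mQ\mO=\theta^2\mQ$. Applying the latter to $\ve$ gives $\mO^T\ve=\theta^2\ve$, and so $\theta^2=\ve^T\mO^T\ve=1$. Therefore $\mO^T\mO=\mO^T(2\ve\ve^T-\mQ)\mO=2\ve\ve^T-\mQ=\mI$. The claim follows from $\mF^T\vs-\lambda\ve=\mO^T(\mT_x\vs-\lambda\ve)$. \textbf{Q.E.D.}

\medskip
Finally, a point of the HSD model is $\vq=(\vx,\vy,\vs,\kappa,\tau)$. It is called interior if $\vx,\vs\in\intK$ and $\kappa,\tau>0$. Its residual $\vr(\vq)=(\vr_p,\vr_d,r_g)$ is the linear function
\begin{equation}
\vr_p=\mA\vx-\tau\vb,\qquad \vr_d=\mA^T\vy+\vs-\tau\vc,\qquad r_g=\vb^T\vy-\vc^T\vx-\kappa.
\label{RESID}
\end{equation}
The central path coefficient, distance and neighborhood are
\begin{equation}
\begin{aligned}
&\mu=\mu(\vq)=(\vx^T\vs+\kappa\tau)/(k+1),\qquad
d_2(\vq)=\sqrt2\left\|(\mT_x\vs-\mu\ve,\ \kappa\tau-\mu)\right\|,\\
&\cN_2(\gamma)=\left\{\vq\text{ interior}: d_2(\vq)\le\gamma\mu(\vq)\right\}.
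\end{aligned}
\end{equation}
For instance, the cold starting point $(\ve,\mathbf{0},\ve,1,1)$ has $d_2=0$.

\subsection{The infeasible IPM for SOCP}

The MZ direction $\Delta\vq$ associated with $\mD\in\cG$ and a scalar $\nu$ solves the square linear system
\begin{equation}
\begin{aligned}
&\vr(\Delta\vq)=-(1-\nu)\vr(\vq),\\
&(\mD^{-T}\vx)\circ(\mD\Delta\vs)+(\mD^{-T}\Delta\vx)\circ(\mD\vs)=\nu\mu\ve-(\mD^{-T}\vx)\circ(\mD\vs),\\
&\tau\Delta\kappa+\kappa\Delta\tau=\nu\mu-\kappa\tau.
\end{aligned}
\label{LINSYS}
\end{equation}
Algorithm 1 takes full steps along such directions. The matrix $\mD$ may change arbitrarily from one iteration to the next.

\begin{algorithm}[ht]
\caption{The infeasible IPM of \citet{Chen2022}}
\textbf{Input}: $\mA,\vb,\vc,\cK$; constants $\gamma,\delta,\epsilon\in(0,1)$; a point $\vq_0\in\cN_2(\gamma)$.
\begin{algorithmic}[1]
\STATE Put $\nu=1-\delta/\sqrt{2(k+1)}$ and $\vq=\vq_0$;
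\REPEAT
\STATE Choose $\mD\in\cG$ and solve Eq. (\ref{LINSYS}) with $\mu=\mu(\vq)$;
\STATE Replace $\vq$ by $\vq+\Delta\vq$;
\UNTIL{$\|\vr_p(\vq)\|\le\epsilon\|\vr_p(\vq_0)\|$, $\|\vr_d(\vq)\|\le\epsilon\|\vr_d(\vq_0)\|$ and $\mu(\vq)\le\epsilon\mu(\vq_0)$.}
\end{algorithmic}
\end{algorithm}

\section{Analysis of the iteration complexity}

We firstly rewrite the linear system in coordinates where $\vx$ becomes $\ve$. Secondly, we prove the key inequality and deduce that the direction exists. Thirdly, we compute the decrease of the residuals and the gap. Fourthly, we bound the distance of the new iterate to the central path. The complexity bound then follows by induction.

\subsection{An equivalent form of the linear system}

Following \citet{Chen2022}, we append $\tau$ to $\vx$ and $\kappa$ to $\vs$ as one more cone of dimension one, on which $\mD$ acts as $1$. From now on, $\vx,\vs,\ve,\mD,\cK,\cG$ denote the enlarged objects, with $N=k+1$ blocks. Then
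\begin{equation}
\vq=(\vx,\vy,\vs),\qquad \mu=\vx^T\vs/N,\qquad d_2(\vq)=\sqrt2\|\mT_x\vs-\mu\ve\|,
\end{equation}
and the third line of Eq. (\ref{LINSYS}) becomes the last block of the second line. Besides linearity, we use two properties of $\vr$, valid for all vectors, whether in the cone or not:
\begin{equation}
\vr(\vx,\vy,\vs)=\mathbf{0}\ \Rightarrow\ \vx^T\vs=0,\qquad\qquad
\vr(\mathbf{0},\vy,\mathbf{0})=\mathbf{0}\ \Rightarrow\ \vy=\mathbf{0}.
\label{SKEW}
\end{equation}
The first holds because Eq. (\ref{RESID}) gives $\vx^T\vr_d-\vy^T\vr_p-\tau r_g=\vx^T\vs+\kappa\tau$ in the original variables. The second holds because $\mA$ has rank $p$.

For $\mG\in\cG$, define the bilinear map
\begin{equation}
[\vf,\vg]_G\triangleq(\mG\vf)\circ(\mG^{-T}\vg).
\label{BRACKET}
\end{equation}
Given an interior point $\vq$, we use the scaled variables of \citet{Monteiro2000}, normalized by $\mu$, and absorb $\mD$ into $\mG$:
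\begin{equation}
\vw=\mT_x\vs/\mu,\qquad \vu=\mT_x^{-1}\Delta\vx,\qquad \vv=\mT_x\Delta\vs/\mu,\qquad \mG=\mD^{-T}\mT_x\in\cG.
\label{SCALED}
\end{equation}
The condition $\vq\in\cN_2(\gamma)$ now reads $\sqrt2\|\vw-\ve\|\le\gamma$. Since $\mG^{-T}=\mD\mT_x^{-1}$, the second line of Eq. (\ref{LINSYS}), divided by $\mu$, is
\begin{equation}
[\ve,\vv]_G+[\vu,\vw]_G=\nu\ve-[\ve,\vw]_G.
\label{NEWTON}
\end{equation}

\subsection{The key inequality and the well-definedness of the search directions}

In linear programming, $[\vf,\vg]_G$ is the componentwise product of $\vf$ and $\vg$, whatever $\mG$ is. The following lemma shows that enough of this survives for second-order cones, with a constant independent of $\mG$.

\medskip\noindent\textbf{Lemma 2}. Let $\mG\in\cG$, and let $\vf,\vg,\vz$ be arbitrary vectors.

a) $[\ve,\ve]_G=\ve$ and $[\vf,\ve]_G=[\ve,\vf]_G$.

b) If $[\ve,\vz]_G=[\vf,\vg]_G$, then $\|\vz\|\le3\|\vf\|\|\vg\|$.

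\smallskip\noindent\textit{Proof}. It suffices to treat one block, since the bounds in b) can be squared and summed. Multiplying $\mG$ by a positive number does not change Eq. (\ref{BRACKET}), so we may take $\theta=1$ in Eq. (\ref{GROUP}). Then $\mQ\mG^{-T}=\mG\mQ$. Put $\vt=\mG^T\ve$. From $\mG\mQ\mG^T=\mQ$ we get $2t_1^2-\|\vt\|^2=\vt^T\mQ\vt=1$, so $\|\vt\|<\sqrt2|t_1|$.

The Jordan product can be written as $\vf\circ\vg=(\vf^T\vg)\ve+(\ve^T\mQ\vg)\vf-(\ve^T\vf)\mQ\vg$. Substituting $\mG\vf$ for $\vf$ and $\mG^{-T}\vg$ for $\vg$ gives
\begin{equation}
[\vf,\vg]_G=(\vf^T\vg)\ve+\mG\left((\vt^T\mQ\vg)\vf-(\vt^T\vf)\mQ\vg\right).
\label{IDENTITY}
\end{equation}

a) Eq. (\ref{IDENTITY}) yields $[\ve,\ve]_G=\ve$ and $[\vf,\ve]_G-[\ve,\vf]_G=\mG(t_1\mI-\ve\vt^T)(\vf+\mQ\vf)$. This difference vanishes, because $\vf+\mQ\vf=2f_1\ve$.

b) By Eq. (\ref{BRACKET}), the first entries of $[\ve,\vz]_G$ and $[\vf,\vg]_G$ are $z_1$ and $\vf^T\vg$, so $z_1=\vf^T\vg$. Now expand both sides by Eq. (\ref{IDENTITY}), cancel $z_1\ve$, multiply by $\mG^{-1}$, and take tails. The result is
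\begin{equation}
t_1\tilde{\vz}=(\vt^T\mQ\vg)\tilde{\vf}+(\vt^T\vf)\tilde{\vg}.
\end{equation}
By the Cauchy-Schwarz inequality, $|z_1|\le\|\vf\|\|\vg\|$ and $\|\tilde{\vz}\|\le2\sqrt2\|\vf\|\|\vg\|$. Hence $\|\vz\|^2\le9\|\vf\|^2\|\vg\|^2$. \textbf{Q.E.D.}

\medskip\noindent\textbf{Theorem 1}. If $\vq\in\cN_2(\gamma)$, $\gamma\in(0,1/3)$ and $\mD\in\cG$, then Eq. (\ref{LINSYS}) has exactly one solution.

\smallskip\noindent\textit{Proof}. The system is square, so it suffices to show that a solution $\Delta\vq$ of the homogeneous system is zero. For such a solution, Eq. (\ref{SKEW}) gives $\vu^T\vv=0$, so $\|\vu\|\le\|\vu+\vv\|$. Also $[\ve,\vv]_G+[\vu,\vw]_G=\mathbf{0}$, which by Lemma 2 a) means $[\ve,\vu+\vv]_G=[\vu,\ve-\vw]_G$. Lemma 2 b) gives $\|\vu+\vv\|\le3\gamma\|\vu\|$. As $3\gamma<1$, we get $\vu=\vv=\mathbf{0}$, and then $\Delta\vy=\mathbf{0}$ by Eq. (\ref{SKEW}). \textbf{Q.E.D.}

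\subsection{The improvements in each iteration}

The next statement is a known property of homogeneous methods \citep{Xu1996, Andersen2003}, and appears as Theorem 3 in \citet{Chen2022}.

\medskip\noindent\textbf{Theorem 2}. Let $\Delta\vq$ solve Eq. (\ref{LINSYS}), and put $\nu_\alpha=1-\alpha+\alpha\nu$ for $\alpha\in\cR$. Then
\begin{equation}
\Delta\vx^T\Delta\vs=0,\qquad \vr(\vq+\alpha\Delta\vq)=\nu_\alpha\vr(\vq),\qquad \mu(\vq+\alpha\Delta\vq)=\nu_\alpha\mu(\vq).
\end{equation}

\noindent\textit{Proof}. Multiplying the second line of Eq. (\ref{LINSYS}) by $\ve^T$ gives $\vx^T\Delta\vs+\vs^T\Delta\vx=-(1-\nu)\vx^T\vs$. By the first line, $\vr$ vanishes at $\Delta\vq+(1-\nu)\vq$. So Eq. (\ref{SKEW}) gives
\[
0=\left(\Delta\vx+(1-\nu)\vx\right)^T\left(\Delta\vs+(1-\nu)\vs\right)=\Delta\vx^T\Delta\vs.
\]
The other two claims follow from the linearity of $\vr$ and by expanding $(\vx+\alpha\Delta\vx)^T(\vs+\alpha\Delta\vs)$. \textbf{Q.E.D.}

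\subsection{Bounding the update in the central path neighborhood}

\noindent\textbf{Theorem 3}. Let $\gamma\in(0,1/3)$, $\delta\in(0,1)$ and $\nu=1-\delta/\sqrt{2N}$, and assume that
\begin{equation}
\eta\triangleq\frac{\sqrt{\gamma^2+\delta^2}}{1-3\gamma}\le\frac12.
\end{equation}
For $\vq\in\cN_2(\gamma)$ and $\mD\in\cG$, let $\Delta\vq$ solve Eq. (\ref{LINSYS}). Then $\vq^+=\vq+\Delta\vq$ is interior, and $d_2(\vq^+)\le4\eta^2\mu(\vq)$.

\smallskip\noindent\textit{Proof}. By bilinearity and Lemma 2 a), Eq. (\ref{NEWTON}) can be rearranged in two ways:
\begin{align}
[\ve,\ \vu+\vv+\vw-\nu\ve]_G&=[\vu,\ \ve-\vw]_G,\label{FORM1}\\
[\ve+\vu,\ \vw+\vv]_G-\nu\ve&=[\vu,\vv]_G.\label{FORM2}
\end{align}

Firstly, we bound the step. Since $\ve^T\vw=\vx^T\vs/\mu=N=\ve^T\ve$, the vector $\vw-\ve$ is orthogonal to $\ve$. Thus
\[
\|\vw-\nu\ve\|^2=\|\vw-\ve\|^2+(1-\nu)^2N\le(\gamma^2+\delta^2)/2.
\]
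Theorem 2 gives $\vu^T\vv=0$, so $\|\vu\|\le\|\vu+\vv\|$. Applying Lemma 2 b) to Eq. (\ref{FORM1}), we obtain
\[
\|\vu+\vv\|\le\|\vw-\nu\ve\|+3\|\vu\|\|\vw-\ve\|\le\sqrt{(\gamma^2+\delta^2)/2}+3\gamma\|\vu+\vv\|,
\]
and therefore
\begin{equation}
\|\vu\|^2+\|\vv\|^2=\|\vu+\vv\|^2\le\eta^2/2.
\label{STEP}
\end{equation}
In particular, $\sqrt2\|\vu\|\le\eta<1$ and $\sqrt2\|\vw+\vv-\ve\|\le\gamma+\eta<1$. By Lemma 1 b) and a), both $\vx^+=\mT_x(\ve+\vu)$ and $\vs^+=\mu\mT_x^{-1}(\vw+\vv)$ lie in $\intK$.

Secondly, we bound the new distance. Let $\mH=\mT_{e+u}$. As $\mH$ is symmetric, Eq. (\ref{BRACKET}) gives $[\vf,\vg]_G=[\mH^{-1}\vf,\mH\vg]_{GH}$ for all $\vf,\vg$. Using $\mH^{-1}(\ve+\vu)=\ve$ and $\ve=[\ve,\ve]_{GH}$, Eq. (\ref{FORM2}) becomes
\begin{equation}
[\ve,\ \mH(\vw+\vv)-\nu\ve]_{GH}=[\mH^{-1}\vu,\ \mH\vv]_{GH}.
\label{FORM3}
\end{equation}
The matrix $\mF=\mT_x\mH\in\cG$ satisfies $\mF\ve=\vx^+$ and $\mF^T\vs^+=\mu\mH(\vw+\vv)$, and $\mu(\vq^+)=\nu\mu$ by Theorem 2. We apply in turn Lemma 1 c), Lemma 2 b) to Eq. (\ref{FORM3}), and Lemma 1 b):
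\begin{equation}
\frac{d_2(\vq^+)}{\mu}=\sqrt2\,\|\mH(\vw+\vv)-\nu\ve\|
\le3\sqrt2\,\|\mH^{-1}\vu\|\|\mH\vv\|
\le3\sqrt2\,\frac{1+\eta}{1-\eta}\,\|\vu\|\|\vv\|.
\label{DIST}
\end{equation}
Here $(1+\eta)/(1-\eta)\le3$, and $\|\vu\|\|\vv\|\le\eta^2/4$ by Eq. (\ref{STEP}). So the right-hand side is at most $(9\sqrt2/4)\eta^2\le4\eta^2$. \textbf{Q.E.D.}

\subsection{Polynomial convergence for the MZ family of directions}

We can now prove the main result, Proposition 5 of \citet{Chen2022}, under its original hypothesis.

\medskip\noindent\textbf{Proposition 1}. Suppose that $\gamma\in(0,1/3)$, $\delta\in(0,1)$ and
\begin{equation}
\frac{4\left(\gamma^2+\delta^2\right)}{(1-3\gamma)^2}\left(1-\frac{\delta}{\sqrt{2(k+1)}}\right)^{-1}<\gamma.
\label{COND}
\end{equation}
For every $\vq_0\in\cN_2(\gamma)$ and every choice of scaling matrices in $\cG$, the iterates $\vq_j$ of Algorithm 1 are well defined. With $\nu=1-\delta/\sqrt{2(k+1)}$, they satisfy
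\begin{equation}
\vq_j\in\cN_2(\gamma),\qquad \vr_p(\vq_j)=\nu^j\vr_p(\vq_0),\qquad \vr_d(\vq_j)=\nu^j\vr_d(\vq_0),\qquad \mu(\vq_j)=\nu^j\mu(\vq_0).
\label{CONVERGE}
\end{equation}
The algorithm stops after at most $\left\lceil\delta^{-1}\sqrt{2(k+1)}\log\left(\epsilon^{-1}\right)\right\rceil$ iterations.

\smallskip\noindent\textit{Proof}. Eq. (\ref{COND}) says that $4\eta^2<\gamma\nu$, which implies $\eta<1/2$. Let $\vq_j\in\cN_2(\gamma)$. By Theorem 1, $\vq_{j+1}$ is well defined. By Theorem 2, the step multiplies $\vr$ and $\mu$ by $\nu$. By Theorem 3, $\vq_{j+1}$ is interior and
\[
d_2(\vq_{j+1})\le4\eta^2\mu(\vq_j)<\gamma\nu\mu(\vq_j)=\gamma\mu(\vq_{j+1}).
\]
Eq. (\ref{CONVERGE}) follows by induction. The iteration count follows from $\nu^j\le\exp\left(-j\delta/\sqrt{2(k+1)}\right)$. \textbf{Q.E.D.}

\medskip
The values $\gamma=\delta=1/20$ satisfy Eq. (\ref{COND}) for every $k\ge1$. For these or any other fixed admissible parameters, the worst case iteration complexity is $O\left(k^{1/2}\log\left(\epsilon^{-1}\right)\right)$.

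\medskip\noindent\textbf{Remark}. Theorem 4 of \citet{Chen2022} also asserts that $\vq+\alpha\Delta\vq\in\cN_2(\gamma)$ for all $\alpha\in[0,1]$. Proposition 1 does not need this, but the same argument gives it. The point is interior by convexity. Eq. (\ref{COND}) forces $4\gamma<(1-3\gamma)^2$, so $\gamma<1/9$, $\eta<1/6$ and $(1+\eta)/(1-\eta)<7/5<\sqrt2$. Put $\vh=\alpha\vv-(1-\alpha)(\vw-\ve)$. Then $\sqrt2\|\vh\|\le\eta$ because $\gamma\le\eta$, and Eq. (\ref{NEWTON}) gives
\[
[\ve+\alpha\vu,\ \vw+\vh]_G-\nu_\alpha\ve=\alpha[\vu,\vh]_G.
\]
With $\mH=\mT_{e+\alpha u}$, the steps of Eq. (\ref{FORM3}) and Eq. (\ref{DIST}) yield $\sqrt2\|\mH(\vw+\vh)-\nu_\alpha\ve\|\le3\alpha\eta^2$. Since $\vw+\alpha\vv=(\vw+\vh)+(1-\alpha)(\vw-\ve)$ and $\|\mH\|\le1+\alpha\eta$,
\[
d_2(\vq+\alpha\Delta\vq)/\mu\le3\alpha\eta^2+(1-\alpha)(1+\alpha\eta)\gamma\le4\alpha\eta^2+(1-\alpha)\gamma\le\gamma\nu_\alpha.
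\]

\section{Conclusion}

The $O\left(k^{1/2}\log\left(\epsilon^{-1}\right)\right)$ bound of \citet{Chen2022} follows, for all MZ directions and with the original constants, from two rearrangements of the Newton equation and one inequality that is uniform over the scaling matrices. The first rearrangement controls the size of the step, and the second controls the centrality of the new iterate.

\begin{thebibliography}{99}

\bibitem[Andersen et~al.(2003)]{Andersen2003}
E.~D. Andersen, C.~Roos, and T.~Terlaky.
On implementing a primal-dual interior-point method for conic quadratic optimization.
\emph{Mathematical Programming}, 95:249--277, 2003.

\bibitem[Augustino et~al.(2026)]{Augustino2026}
B.~Augustino, A.~Harkness, M.~Mohammadisiahroudi, G.~Nannicini, T.~Terlaky, and L.~Zuluaga.
Quantum interior point methods for second-order cone optimization problems.
arXiv:2612.29163, 2026.

\bibitem[Chen et~al.(2022)]{Chen2022}
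Y.~Chen, G.~Yang, L.~Wang, Q.~Gan, and H.~Chen.
Iteration complexity of an infeasible interior point methods for seconder-order cone programming and its warmstarting.
arXiv:2205.03570, 2022.

\bibitem[Kerenidis et~al.(2021)]{Kerenidis2021}
I.~Kerenidis, A.~Prakash, and D.~Szil\'agyi.
Quantum algorithms for second-order cone programming and support vector machines.
\emph{Quantum}, 5:427, 2021. arXiv:1908.06720.

\bibitem[Kojima et~al.(1989)]{Kojima1989}
M.~Kojima, S.~Mizuno, and A.~Yoshise.
A polynomial-time algorithm for a class of linear complementarity problems.
\emph{Mathematical Programming}, 44:1--26, 1989.

\bibitem[Monteiro(1998)]{Monteiro1998}
R.~D.~C. Monteiro.
Polynomial convergence of primal-dual algorithms for semidefinite programming based on the Monteiro and Zhang family of directions.
\emph{SIAM Journal on Optimization}, 8:797--812, 1998.

\bibitem[Monteiro and Adler(1989)]{MonteiroAdler1989}
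R.~D.~C. Monteiro and I.~Adler.
Interior path following primal-dual algorithms. Part I: Linear programming.
\emph{Mathematical Programming}, 44:27--41, 1989.

\bibitem[Monteiro and Tsuchiya(2000)]{Monteiro2000}
R.~D.~C. Monteiro and T.~Tsuchiya.
Polynomial convergence of primal-dual algorithms for the second-order cone program based on the MZ-family of directions.
\emph{Mathematical Programming}, 88:61--83, 2000.

\bibitem[Nesterov and Todd(1998)]{Nesterov1998}
Yu.~E. Nesterov and M.~J. Todd.
Primal-dual interior-point methods for self-scaled cones.
\emph{SIAM Journal on Optimization}, 8:324--364, 1998.

\bibitem[Schmieta and Alizadeh(2001)]{Schmieta2001}
S.~H. Schmieta and F.~Alizadeh.
Associative and Jordan algebras, and polynomial time interior-point algorithms for symmetric cones.
\emph{Mathematics of Operations Research}, 26(3):543--564, 2001.

\bibitem[Skajaa et~al.(2013)]{Skajaa2013}
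A.~Skajaa, E.~D. Andersen, and Y.~Ye.
Warmstarting the homogeneous and self-dual interior point method for linear and conic quadratic problems.
\emph{Mathematical Programming Computation}, 5:1--25, 2013.

\bibitem[Tsuchiya(1999)]{Tsuchiya1999}
T.~Tsuchiya.
A convergence analysis of the scaling-invariant primal-dual path-following algorithms for second-order cone programming.
\emph{Optimization Methods and Software}, 11:141--182, 1999.

\bibitem[Xu et~al.(1996)]{Xu1996}
X.~Xu, P.-F. Hung, and Y.~Ye.
A simplified homogeneous and self-dual linear programming algorithm and its implementation.
\emph{Annals of Operations Research}, 62:151--171, 1996.

\end{thebibliography}

\end{document}
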